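# How Much Memory Does a Strong Byzantine Robust Aggregator Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust aggregator averages $n$ vectors in $\mathbb R^d$ of which an $\epsilon$ fraction is corrupted. To fit in memory, practical implementations process the coordinates in independent chunks, and attacks then collect fresh bias from every chunk. We study how much state must be carried between chunks to prevent this.

We give a one-pass aggregator that stores $\tilde O(n)$ numbers, runs in $\tilde O(nd)$ time, and has bias $O(\sqrt\epsilon\log^3 n)\sqrt{\|\Sigma_S\|}$, where $\Sigma_S$ is the clean covariance. Neither its state nor its bias depends on $d$. We also prove lower bounds for all one-pass aggregators. With $s\le n$ bits of state, the bias factor is $\Omega(\sqrt{n/s})$. With $n^{2-\Omega(1)}$ bits it is still $\Omega(\sqrt{\log n/\log\log n})$. A constant factor requires $\Omega(n^2)$ bits, and $O(n^2)$ numbers suffice for it.

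## 1 Introduction

Poisoning attacks corrupt some of the gradients that a training procedure averages. A robust aggregator limits the damage by returning a vector within $\beta\sqrt{\|\Sigma_S\|}$ of the clean mean. It is called *strong* if $\beta=\tilde O(1)$. Coordinate-wise rules such as the median are *weak*, since their $\beta$ can grow like $\sqrt{\min(n,d)}$.

**Aggregation in Chunks.** Gradients can have billions of coordinates, so implementations of strong aggregators cut them into chunks and filter each chunk separately [3]. The HiDRA attack [2] shows that this forfeits the guarantee. Lee, Kolluri, Saxena and Chang [1] therefore sought a strong aggregator with quasi-linear time, small working memory and no precomputed threshold. Their RandEigen filters on a random projection with $O(\log d)$ numbers per client. Section 3 shows that such a projection does not give the claimed bound.

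The question behind their proposal remains. *Can a few numbers per client ever be enough for strong aggregation?*

**Our Contribution.** They can, even when each coordinate is seen once and must be aggregated at once. The cost is a polylogarithmic factor in the bias, and we prove that some such factor is unavoidable. Table 1 gives the whole trade-off.

*Table 1: The best bias factor $\beta$ of a one-pass aggregator, for fixed $\epsilon\le1/6$. Lower bounds count bits and upper bounds count stored numbers.*

| State $s$ | Lower bound | Upper bound |
|---|---|---|
| $s\le n$ | $\Omega(\sqrt{n/s})$ | $\tilde O(\sqrt{n/s})$ |
| $n\log^4n\lesssim s\le n^{2-\Omega(1)}$ | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\log^3n)$ |
| $o(n^2)$ | unbounded as $n\to\infty$ | |
| $O(n^2)$ | | $O(1)$ |

The main upper bound is our algorithm Cascade (Theorem 2), and the lower bounds are Theorem 8. The closest earlier result is the online filter of Kane, Diakonikolas, Xiao and Liu [4]. It has $\beta=O(\sqrt\epsilon\log T)$ on $T$ chunks, but it keeps the past coordinates and filters them again at every chunk. To our knowledge, no strong one-pass aggregator with subquadratic state was known, nor any state lower bound in this model.

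**Caveat.** The results are theoretical and the constants are not tuned. The exponent of the logarithm in the middle regime remains open. The algorithms are analyzed in exact arithmetic, without a rounding analysis. As in [1], the input may not depend on the aggregator's coins.

## 2 Motivation & Problem Definition

### 2.1 One-Pass Aggregation

The input is a matrix $X\in\mathbb R^{n\times d}$ with one row per client and columns $x_1,\dots,x_d\in\mathbb R^n$. An unknown set $S$ of at least $n-f$ rows is honest, and $\epsilon=f/n$. The honest rows have empirical mean $\mu_S$ and empirical covariance $\Sigma_S$.

A *one-pass aggregator* receives the columns in consecutive chunks. On each chunk it outputs the corresponding coordinates of its estimate $m\in\mathbb R^d$ and updates its *state*, which is all that it retains of the data. Its bias is $\|m-\mu_S\|$.

**Threat Model.** The adversary knows the algorithm and the honest rows. It chooses the other rows arbitrarily, without seeing the coins. We assume nothing about the distribution of the honest rows or the order of the coordinates. The upper bounds assume $1\le f\le n/5$.

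### 2.2 Notation and Elementary Facts

We write $\|\cdot\|$ for the Euclidean and spectral norms. For $U\subseteq[n]$, let $u_U=\mathbf 1_U/|U|$ and $\mu_U=X^\top u_U$. Let $\Pi_U$ be the orthogonal projection onto the vectors that are supported on $U$ and sum to zero, and let $\Pi=\Pi_{[n]}$. Then $\|\Sigma_U\|=\|\Pi_UX\|^2/|U|$.

If $U\subseteq V$, then $\Pi_U\Pi_V=\Pi_U$ and $u_U-u_V$ lies in the range of $\Pi_V$. Moreover,

$$\|u_U-u_V\|^2=\tfrac1{|U|}-\tfrac1{|V|},\qquad \|\mu_U-\mu_V\|^2\le\Big(\tfrac1{|U|}-\tfrac1{|V|}\Big)\|\Pi_VX\|^2. \tag{1}$$

For a matrix $Z$ with rows $Z_i$,

$$\|\Pi_UZ\|_F^2=\frac1{2|U|}\sum_{i,j\in U}\|Z_i-Z_j\|^2=\min_c\sum_{i\in U}\|Z_i-c\|^2. \tag{2}$$

For $x\in\mathbb R^n$, at least $0.3n$ honest entries lie weakly on each side of the median. Hence

$$(\operatorname{med}x-\langle u_S,x\rangle)^2\le\tfrac4n\|\Pi_Sx\|^2,\qquad\sum_{i\in S}(x_i-\operatorname{med}x)^2\le5\|\Pi_Sx\|^2. \tag{3}$$

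## 3 Background: Filtering on a Random Projection

Iterative filtering [5] removes $O(f)$ clients until the surviving set $A$ has small $\|\Pi_AX\|$. Then (1) places both $\mu_A$ and $\mu_S$ near $\mu_{A\cap S}$.

RandEigen runs the filter on $XG$, where $G$ is a Gaussian $d\times k$ matrix with $k=O(\log d)$, and averages the surviving original rows. The projection preserves pairwise distances, but it does not preserve $\|\Pi_AX\|$. No change to the filter can repair this.

**Proposition 1.** *Fix $\epsilon\in(0,1/2)$, and let $n$ be large and $d>n$. Suppose a rule outputs a convex combination of the rows, with weights computed from $XG$ and independent coins. Then on some input its expected bias is at least $c_\epsilon\sqrt{n/(k\ln n)}\,\sqrt{\|\Sigma_S\|}$.*

The proof is in Appendix A. By (2), a random projection does preserve the *Frobenius* norms $\|\Pi_AX\|_F$, for all $A$ at once. Our algorithm uses projections only for that purpose.

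## 4 Cascade: Our Proposed Robust Aggregator

### 4.1 Overview

We view a direction $a\in\mathbb R^d$ as a signal whose $t$-th value arrives with column $t$. A causal linear filter $H$, built from the data, splits it as $a=e+Ha$. The surviving clients always have small variance along $e$.

We connect $p=O(\log n)$ such filters in series. If $H_p\cdots H_1$ is nearly zero, then every direction is nearly a sum of $p$ low-variance directions. This bounds the spectral norm without computing any eigenvector.

To shrink the product, layer $\ell$ removes the clients that respond too strongly to $H_{\ell-1}\cdots H_1$. After that removal, $H_\ell$ halves our bound on the product's Frobenius norm. The responses are measured with random probes. The probes of layer $\ell$ pass only through earlier layers, so they are independent of what they measure.

The algorithm takes a scale $\sigma>0$, which Section 5.4 removes. Its parameters are

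$$\Lambda=n\sigma^2,\quad J=1+\lceil\log_2(10n+1)\rceil,\quad p=1+\lceil\tfrac32\log_2n\rceil,\quad k=\lceil C\log(n/\delta)\rceil,$$

$$\eta=\frac1{640\,pJ^3\Lambda},\qquad\varphi_\ell=n\,2^{1-\ell},\qquad\theta_\ell=\frac{10\,pJ\Lambda\varphi_{\ell-1}^2}{f}.$$

### 4.2 Preprocessing

Call $\|\Pi x_t\|^2$ the *energy* of column $t$. Three steps are applied as the columns arrive.

1. **Clipping.** Once $\sum_{s\le t}(x_{s,i}-\operatorname{med}x_s)^2$ exceeds $10\Lambda$, client $i$ is *clipped*. From that column on, its entry is replaced by the column's median. The total energy is then at most $10n\Lambda$.

2. **Splitting.** A column $x$ of energy above $\Lambda$ is replaced by $q=\lceil\|\Pi x\|^2/\Lambda\rceil$ copies of $x/\sqrt q$. Its output is the sum of the $q$ outputs divided by $\sqrt q$. This adds at most $10n$ columns in total and preserves $XX^\top$. By Cauchy–Schwarz, recombining the outputs does not increase the distance to any $\mu_U$.

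3. **Blocks.** Consecutive columns are grouped into blocks. A block *closes* as soon as its energy reaches $\Lambda$. There are at most $10n+1$ blocks, each of energy at most $2\Lambda$.

Until Section 5.4, $X$ denotes the preprocessed matrix.

Place the blocks in order at the leaves of a complete binary tree with $J$ levels. We identify a node $v$ with the interval of columns below it, and let $D_v$ be the coordinate projection onto that interval. Each column lies in $J$ nodes. A node closes when all its blocks have closed.

### 4.3 The Filters

Layer $\ell\in[p]$ keeps a set of clients $A^\ell$, initially $[n]$, which can only shrink. Let $A^\ell_t$ be its value when column $t$ arrives. Put $y_t=\Pi_{A^\ell_t}x_t$, let $Y$ have columns $y_t$, and define

$$Q_\ell(a)=\sum_v\|YD_va\|^2 .$$

Let $L_\ell$ be the lower triangular matrix such that $L_\ell+L_\ell^\top$ is the matrix of this quadratic form. The filter of layer $\ell$ is

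$$H_\ell=\mathrm{Id}-(\mathrm{Id}+\eta L_\ell)^{-1}.$$

We write $F_\ell=H_\ell\cdots H_1$.

These matrices are never stored. To apply $H_\ell$ to a signal $a$, keep one vector $w_v=\sum_{s\in v,\,s<t}e_sy_s$ for each of the $J$ nodes containing $t$. Forward substitution gives

$$e_t=\frac{a_t-\eta\langle y_t,\sum_{v\ni t}w_v\rangle}{1+\eta J\|y_t\|^2/2},\qquad(H_\ell a)_t=a_t-e_t. \tag{4}$$

This takes $O(nJ)$ space and $O(nJ)$ time per column.

### 4.4 The Algorithm

Layer 1 removes nobody. Each layer $\ell\ge2$ has scores $s^\ell_i$ and a counter $E_\ell$, all initially zero.

> **Algorithm 1 (Cascade).** For each preprocessed column $x_t$:
>
> 1. Output $m_t$, the mean of $x_t$ over $A_t=\bigcap_\ell A^\ell_t$.
> 2. For each $\ell\ge2$:
>    - Draw the next value of $k$ probe signals, independently from $N(0,1/k)$.
>    - Pass each probe through $H_1,\dots,H_{\ell-1}$ using (4), obtaining $a_t^\ell\in\mathbb R^k$.
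>    - For every node $v\ni t$, add $x_t(a^\ell_t)^\top$ to an accumulator $Z^\ell_v\in\mathbb R^{n\times k}$.
> 3. For each node $v$ that now closes, and each $\ell\ge2$:
>    - Let $c_i$ be the squared distance from row $i$ of $Z^\ell_v$ to the coordinate-wise median of all $n$ rows.
>    - Add $c_i$ to $s_i^\ell$, and remove from $A^\ell$ every $i$ with $s^\ell_i>\theta_\ell$. Call the resulting set $A^\ell(v)$.
>    - Add $\sum_{i\in A^\ell(v)}c_i$ to $E_\ell$, and discard $Z_v^\ell$.
> 4. Call a client *marked* if it has been clipped or removed from some layer. Halt if more than $2f$ clients are marked, or if $E_\ell>2f\theta_\ell$ for some $\ell$.

## 5 Theoretical Proofs for Cascade

**Theorem 2.** *Let $d\ge n$ and $\delta\in(0,1/2)$. Cascade is a one-pass aggregator for every chunk size. It stores $O(n\log^3n\,\log(n/\delta))$ numbers and uses $O(nd\log^3n\,\log(n/\delta))$ operations. If $\|\Pi_SX\|^2\le n\sigma^2$, and in particular if $\|\Sigma_S\|\le\sigma^2$, then with probability at least $1-\delta$,*

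$$\|m-\mu_S\|\le C\sqrt\epsilon\,(\log n)^3\,\sigma .$$

*Suppose instead that only numbers $0<\sigma_{\min}\le\sigma_{\max}$ with $\|\Sigma_S\|\le\sigma_{\max}^2$ are given. Then $P=1+\lceil\log_2(\sigma_{\max}/\sigma_{\min})\rceil$ parallel copies, each run with failure probability $\delta/P$, achieve the same bound with $\sigma=\max\{\sigma_{\min},\sqrt{\|\Sigma_S\|}\}$.*

The range $[\sigma_{\min},\sigma_{\max}]$ can be that of the number format, so no estimate of the clean variance is needed.

### 5.1 Preliminaries

For the analysis, let the layers keep running after a halt, with $\Pi_\emptyset=0$. Let $G_\ell$ be the matrix of probes of layer $\ell$, so that $Z^\ell_v=XD_vF_{\ell-1}G_\ell$.

The tree depends only on $X$. The matrix $F_{\ell-1}$ depends only on $X$ and $G_2,\dots,G_{\ell-1}$. Hence $G_\ell$ is independent of $XD_vF_{\ell-1}$.

By the $\chi^2$ tail bound, $G_\ell$ preserves the squared distance between two given rows of this matrix within a factor 2, except with probability $2e^{-\Omega(k)}$. There are $O(pn^3)$ choices of layer, node and pair of rows. By (2), with probability at least $1-\delta$,

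$$\tfrac12\|\Pi_UXD_vF_{\ell-1}\|_F^2\le\|\Pi_UZ^\ell_v\|_F^2\le2\|\Pi_UXD_vF_{\ell-1}\|_F^2 \tag{5}$$

for all $\ell\ge2$, all closed $v$ and all $U\subseteq[n]$. We assume (5) from now on.

All filters are lower triangular. So (5), and everything below, also applies to any prefix of the stream.

### 5.2 Analysis of One Layer

**Lemma 3.** *For every $\ell$ and every signal $a$, with $e=a-H_\ell a$,*

$$\|a\|^2=\|e\|^2+\|H_\ell a\|^2+\eta Q_\ell(e). \tag{6}$$

*For $\ell\ge2$, let $W_\ell(a)=\sum_{v\text{ closed}}\|\Pi_{A^\ell(v)}XD_va\|^2$. Then*

$$\|H_\ell a\|\le J\sqrt{\eta W_\ell(a)}+2\eta J\Lambda\|a\|. \tag{7}$$

*Proof.* Drop the index $\ell$. We have $a=e+\eta Le$ and $Ha=\eta Le$. Expanding $\|a\|^2$ and using $2\langle e,Le\rangle=Q(e)$ gives (6).

For (7), take a unit vector $h$ and put $g=(\mathrm{Id}+\eta L^\top)^{-1}h$. The same expansion gives $\|g\|\le1$ and $Q(g)\le1/\eta$. Since $H=\eta(\mathrm{Id}+\eta L)^{-1}L$, we have $\langle h,Ha\rangle=\eta\langle g,La\rangle$.

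For $s<t$, the entry $L_{ts}$ is $\langle y_t,y_s\rangle$ times the number of nodes containing both $s$ and $t$. Grouping the pairs by their lowest common ancestor gives

$$L=L_0+\sum_{v\text{ internal}}\kappa_v\,D_{v''}Y^\top YD_{v'} .$$

Here $v'$ and $v''$ are the left and right children of $v$, and $0\le\kappa_v\le J$. The matrix $L_0$ is block diagonal. Each of its blocks has Frobenius norm at most $J\sum_{t\in\text{block}}\|y_t\|^2\le2J\Lambda$, so $\|L_0\|\le2J\Lambda$.

If $v''$ is nonempty, then $v'$ is closed, and $A_t^\ell\subseteq A^\ell(v')\subseteq A_s^\ell$ for all $s\in v'$ and $t\in v''$. Therefore

$$\langle YD_{v''}g,\,YD_{v'}a\rangle=\langle YD_{v''}g,\,\Pi_{A^\ell(v')}XD_{v'}a\rangle .$$

By Cauchy–Schwarz, $|\langle g,La\rangle|\le2J\Lambda\|a\|+J\sqrt{Q(g)W(a)}$. This gives (7). ∎

**Lemma 4 (Halving).** *We have $\|F_1\|_F\le\varphi_1$. If $\|F_{\ell-1}\|_F\le\varphi_{\ell-1}$ and $E_\ell\le2f\theta_\ell$, then $\|F_\ell\|_F\le\varphi_\ell$.*

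*Proof.* By (6), $(\mathrm{Id}+\eta L_1)^{-1}$ is a contraction. Hence

$$\|H_1\|_F\le\eta\|L_1\|_F\le\eta J\cdot10n\Lambda\le n .$$

For $\ell\ge2$, (5) and (2) give

$$\sum_{v\text{ closed}}\|\Pi_{A^\ell(v)}XD_vF_{\ell-1}\|_F^2\le2E_\ell\le40\,pJ\Lambda\varphi_{\ell-1}^2 .$$

Apply (7) to each column of $F_{\ell-1}$ and use Minkowski's inequality:

$$\|F_\ell\|_F\le\Big(J\sqrt{40\eta pJ\Lambda}+2\eta J\Lambda\Big)\varphi_{\ell-1}\le\Big(\tfrac14+\tfrac1{320}\Big)\varphi_{\ell-1}\le\varphi_\ell .\qquad∎$$

### 5.3 Analysis of the Cascade

The next lemma makes no assumption on the honest rows. This will let us combine copies whose scale is too small.

**Lemma 5 (Soundness).** *Suppose that the algorithm has processed $T$ columns without halting. Let $U$ be any set of at least $n-4f$ unmarked clients. Then, on these columns, $\|m-\mu_U\|\le C\sqrt\epsilon\,pJ^2\sigma$.*

*Proof.* For a nonempty node $v$, let $t(v)\le T$ be its last column. Define the seminorm $N$ by

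$$N(a)^2=\sum_v\|\Pi_{A_{t(v)}}XD_va\|^2 .$$

Since $A_{t(v)}\subseteq A^\ell_t$ for $t\in v$, we have $N(a)^2\le Q_\ell(a)$ for every $\ell$. The bound on the total energy gives $N(a)^2\le10nJ\Lambda\|a\|^2$.

Fix a unit vector $a_0$. Put $a_\ell=F_\ell a_0$ and $e_\ell=a_{\ell-1}-a_\ell$. Summing (6) over the layers gives $\eta\sum_\ell Q_\ell(e_\ell)\le1$. Lemma 4 gives $\|a_p\|\le\varphi_p\le n^{-1/2}$. Hence

$$N(a_0)\le\sum_\ell\sqrt{Q_\ell(e_\ell)}+N(a_p)\le\sqrt{p/\eta}+\sqrt{10J\Lambda}=O\big(pJ^{3/2}\sqrt\Lambda\big). \tag{8}$$

Write $u_t=u_{A_t}$, which is constant on each block. For a nonempty node $v$ with parent $\bar v$, let $\Delta_v=u_{t(v)}-u_{t(\bar v)}$. For the root, let $\Delta_v=u_T-u_U$. Then $u_t-u_U=\sum_{v\ni t}\Delta_v$, and $\Delta_v$ lies in the range of $\Pi_{A_{t(v)}}$. Thus

$$\langle a_0,m-\mu_U\rangle=\sum_v\langle\Delta_v,XD_va_0\rangle\le\Big(\sum_v\|\Delta_v\|^2\Big)^{1/2}N(a_0).$$

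On any one level, the intervals $(t(v),t(\bar v)]$ are disjoint. By (1), each level therefore contributes at most $1/|U|-1/n\le20\epsilon/n$ to $\sum_v\|\Delta_v\|^2$. There are $J$ levels, so the claim follows from (8) and $\Lambda=n\sigma^2$. ∎

**Lemma 6 (Completeness).** *If the original input satisfies $\|\Pi_SX\|^2\le\Lambda$, then the algorithm never halts.*

*Proof.* Each original honest row is within squared distance $\Lambda$ of $\mu_S$. By (3), the vector of medians is within squared distance $\frac4n\|\Pi_SX\|_F^2\le4\Lambda$ of $\mu_S$. So no honest client is clipped, and the preprocessed matrix also satisfies $\|\Pi_SX\|^2\le\Lambda$.

We show by induction that $\|F_\ell\|_F\le\varphi_\ell$. Lemma 4 gives the case $\ell=1$. Assume the claim for $\ell-1$. By (3) and (5),

$$\sum_{i\in S}s^\ell_i\le10\sum_{v}\|\Pi_SXD_vF_{\ell-1}\|_F^2\le10\Lambda\sum_v\|D_vF_{\ell-1}\|_F^2\le10J\Lambda\varphi_{\ell-1}^2=\frac{f\theta_\ell}p .$$

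So layer $\ell$ removes at most $f/p$ honest clients. A Byzantine client contributes to $E_\ell$ only while its score is at most $\theta_\ell$. Hence $E_\ell\le f\theta_\ell/p+f\theta_\ell\le2f\theta_\ell$, and Lemma 4 completes the induction.

In total, at most $f$ honest and $f$ Byzantine clients are marked. ∎

### 5.4 Correctness of Cascade

*Proof of Theorem 2.* The algorithm runs at most $kp^2$ instances of (4) on at most $d+10n$ columns. This dominates both its time and its space.

Unmarked rows are not clipped, so Lemma 5 holds for the original matrix as well. By Lemma 6, there is no halt. Let $U$ be the set of unmarked honest clients, so $|U|\ge n-3f$. Lemma 5 bounds $\|m-\mu_U\|$, and (1) gives $\|\mu_U-\mu_S\|\le\sqrt{20\epsilon}\,\sigma$. This proves the first claim.

For the second claim, run copies with scales $\sigma_j=2^j\sigma_{\min}$ for $0\le j<P$. After all copies have processed an original column, output the value of the lowest copy that has not halted. The first copy with $\sigma_j^2\ge\|\Sigma_S\|$ never halts, and its scale is at most $2\sigma$.

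Let $j_1<\dots<j_r$ be the copies used, and let $t_1<\dots<t_r=d$ be the last columns at which they are used. Write $m^j$ for the output of copy $j$. Then

$$m-m^{j_r}=\sum_{l<r}\big(m^{j_l}-m^{j_{l+1}}\big)\big|_{[1,t_l]} .$$

At time $t_l$, neither copy in the $l$-th term has halted, so at least $n-4f$ clients are unmarked in both. Applying Lemma 5 to both copies with this common set bounds the term by $O(\sqrt\epsilon\,pJ^2\sigma_{j_{l+1}})$. These bounds grow geometrically, so they sum to $O(\sqrt\epsilon\,pJ^2\sigma)$. Finally, Lemma 5 and (1) bound $\|m^{j_r}-\mu_S\|$ as before. ∎

**Corollary 7.** *Let $\epsilon\le1/6$ and $C\log(1/\delta)\le n'\le n$. A one-pass aggregator storing $O(n'\log^3n'\log(n'/\delta))$ numbers achieves bias $O(\sqrt{n/n'}\,\log^3n')\,\sigma$ with probability at least $1-2\delta$, whenever $\|\Sigma_S\|\le\sigma^2$.*

*Proof.* Choose $n'$ clients uniformly at random. By Hoeffding's inequality, at most $n'/5$ of them are Byzantine, except with probability $\delta$. The honest ones form a set $S'\subseteq S$, so $\|\Pi_{S'}X\|^2\le n\sigma^2$. Run Cascade on the sample with scale $\sigma\sqrt{n/n'}$. By (1), $\|\mu_{S'}-\mu_S\|=O(\sigma\sqrt{n/n'})$. ∎

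## 6 Lower Bounds

We now allow unlimited computation, free access to all past coins, and knowledge of $\sigma$ and of the chunk index. Only the state is limited.

**Theorem 8.** *Fix $\epsilon\in(0,1/2)$. Let $n$ be large, and let the input have at least $n$ chunks, of any sizes. Suppose that a one-pass aggregator with $s\ge1$ bits of state has bias at most $\beta\sigma$, with probability at least $3/4$, on every input with $\|\Sigma_S\|\le\sigma^2$. Then*

$$1+\beta\ \ge\ c_\epsilon\max\left\{\sqrt{\frac ns},\ \sqrt{\frac{\lambda}{\ln\lambda}}\right\},\qquad\text{where }\lambda=\max\Big\{3,\ \ln\frac{n^2}s\Big\}.$$

*In particular, $\beta=O(1)$ requires $s=\Omega(n^2)$.*

The attack sends batches of columns, each of which is exactly Gaussian when seen alone. Corruption shows only in correlations between batches, and those must pass through the state.

### 6.1 The Attack

Let $\alpha=\epsilon/2$. Draw the indicator $b\in\{0,1\}^n$ of the Byzantine set from $\pi=\mathrm{Ber}(\alpha)^{\otimes n}$. Fix $\rho\in(0,1/2]$ and positive integers $r,B$ with $rB\le n$. Given $b$, draw $r$ independent batches as follows.

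- Draw $w$ uniformly from the unit sphere of $\mathbb R^B$.
- Draw $z\in\mathbb R^n$ with independent entries. Entry $z_i$ has density $1+\rho(b_i-\alpha)\sin z_i$ with respect to $N(0,1)$.
- Draw a standard Gaussian $n\times B$ matrix $\Xi$. The batch is $zw^\top+\Xi(\mathrm{Id}-ww^\top)$.

Put the $rB$ columns in separate chunks and set all other columns to zero.

Averaged over $b$, the vector $z$ is standard Gaussian. So each batch is a standard Gaussian matrix that is independent of its $w$. On the other hand, given $w$, an honest row has mean $-\tau w$, where $\tau=\rho\alpha e^{-1/2}$.

We check that this input is legal. Let $W$ be the $rB\times r$ block diagonal matrix formed by the $w$'s, and let $Z$ have the $z$'s as columns. Given $b$ and $W$, the data minus its mean is

$$\Xi_{\rm all}(\mathrm{Id}-WW^\top)+(Z-\mathbb E[Z\mid b])W^\top .$$

A matrix of size at most $n\times n$ with independent, centered, $O(1)$-subgaussian entries has norm $O(\sqrt n)$ with probability $1-o(1)$ [15, Theorem 4.4.5]. So, for an absolute constant $\sigma$, with probability $1-o(1)$,

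$$|S|\ge(1-\epsilon)n,\qquad\|\Sigma_S\|\le\sigma^2,\qquad\|\mu_S+\tau(w_1,\dots,w_r)\|\le\sigma. \tag{9}$$

By rescaling, we may take this to be the $\sigma$ of the theorem.

Fix the aggregator's coins. Let $M_j$ be its state after batch $j$, and let $I_j=I(b;M_j)$ be the mutual information in nats, so $I_0=0$. In the next two proofs, $X,w,z$ belong to batch $j$, and we write $M=M_{j-1}$ and $M'=M_j$.

### 6.2 Little Information Forces Large Bias

**Lemma 9.** *We have $I(w;M,X)\le\rho^2I_{j-1}$. If $\rho^2I_{j-1}\le B/200$ for every $j\le r$ and every value of the coins, then $1+\beta\ge c_\epsilon\rho\sqrt r$.*

*Proof.* Let $q_i=\Pr[b_i=1\mid M,b_{<i}]$. Given $(M,b_{<i})$, the entry $z_i$ has density $1+\rho(q_i-\alpha)\sin z_i$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality,

$$I(z_i;M,b_{<i})\le\rho^2\,\mathbb E(q_i-\alpha)^2\le\rho^2I(b_i;M,b_{<i}).$$

The chain rule and data processing then give

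$$I(z;M)=\sum_iI(z_i;M,z_{<i})\le\sum_iI(z_i;M,b_{<i})\le\rho^2I(b;M).$$

The pair $(w,X)$ is generated from $z$ with fresh randomness, and $w$ is independent of $X$. Hence $I(w;M,X)\le I(w,X;M)\le I(z;M)$, which proves the first claim.

The output $m_j\in\mathbb R^B$ on the batch is a function of $(M,X)$. Let $\hat m_j$ be its direction, chosen arbitrarily if $m_j=0$, and let $\gamma_j=\langle\hat m_j,-w\rangle$.

Every unit vector $h$ satisfies $\mathbb E e^{t\langle h,w\rangle}\le e^{t^2/2B}$. So the Donsker–Varadhan inequality gives

$$\mathbb E\gamma_j\le\sqrt{2I(w;M,X)/B}\le0.1 .$$

The quantity $\|m_j+\tau w\|^2$ is at least $\tau^2(1-\gamma_j^2)$ if $\gamma_j\ge0$, and at least $\tau^2$ otherwise. In both cases it is at least $\tau^2(1-\gamma_j)/2$.

The average of $(1-\gamma_j)/2$ over $j$ lies in $[0,1]$ and has mean at least $0.45$. It is therefore at least $0.1$ with probability above $0.38$. Averaging over the coins, this event intersects both (9) and the aggregator's success. Hence $\beta\sigma\ge\tau\sqrt{r/10}-\sigma$. ∎

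### 6.3 Information Grows Slowly

We use two transportation inequalities.

- Any law $\nu$ on a Euclidean space can be coupled with the standard Gaussian $\mathcal N$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\mathcal N)$ [13].
- Any law $\nu$ on the unit sphere of $\mathbb R^B$, $B\ge3$, can be coupled with the uniform law $\mathcal U$ at mean squared distance at most $\frac2{B-2}\mathrm{KL}(\nu\|\mathcal U)$ [14].

**Lemma 10.** *If $B\ge4$, then $I_j\le C\big(\frac nBI_{j-1}+\frac sB+1\big)$.*

*Proof.* We first find a Gaussian vector that is close to $z=Xw$ and independent of $M'$.

The marginal law of $X$ is standard Gaussian, and $I(X;M')\le s$. Apply the first inequality given $M'$. This yields a standard Gaussian matrix $X_0$, drawn from $(M',X)$ and fresh randomness, that is independent of $M'$ and satisfies $\mathbb E\|X-X_0\|_F^2\le2s$.

Apply the second inequality given $(M,X)$, together with Lemma 9. This yields a uniform vector $w_0$, drawn from $(M,X,w)$ and fresh randomness, that is independent of $(M,X)$ and satisfies $\mathbb E\|w-w_0\|^2\le4I_{j-1}/B$.

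Given $(M,X)$, the variables $X_0$ and $w_0$ are independent. So $w_0$ is independent of $(M,X,X_0)$, and $z_0=X_0w_0$ is standard Gaussian given $M'$. Write

$$z-z_0=X(w-w_0)+(X-X_0)w_0 .$$

The second term has mean square at most $2s/B$. The square of the first is at most $9n\|w-w_0\|^2+4(\|X\|^2-9n)_+$. The last summand has mean $O(1)$, by Gaussian concentration and $\mathbb E\|X\|\le2\sqrt n$. Therefore

$$\mathbb E\|z-z_0\|^2\le C\Big(\frac nBI_{j-1}+\frac sB+1\Big). \tag{10}$$

We now convert (10) into a bound on information. Let $K_z$ be the law of $b$ given $z$. It is a product of Bernoulli laws with parameters $\alpha+\rho\alpha(1-\alpha)\sin z_i$. Each parameter is at least $\alpha/2$, and its complement is at least $(1-\alpha)/2$. Computing $\chi^2$ in each coordinate gives

$$\ln\mathbb E_{K_z}[K_z/K_{z_0}]\le\rho^2\|z-z_0\|^2 .$$

Let $R$ be the law of $b$ given $(M,z)$. It is also the law of $b$ given $(M,X,w,X_0,w_0)$. Given $M'$, the law $R$ averages to the posterior of $b$, and $K_{z_0}$ averages to $\pi$. Joint convexity of $\mathrm{KL}$ gives $I_j\le\mathbb E\,\mathrm{KL}(R\|K_{z_0})$.

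By Donsker–Varadhan,

$$\mathrm{KL}(R\|K_{z_0})=\mathrm{KL}(R\|K_z)+\mathbb E_R\ln\frac{K_z}{K_{z_0}}\le2\,\mathrm{KL}(R\|K_z)+\rho^2\|z-z_0\|^2 .$$

Finally, $\mathbb E\,\mathrm{KL}(R\|K_z)=I(b;M\mid z)\le I_{j-1}$, because $M$ and $z$ are independent given $b$. Combining this with (10) proves the lemma. ∎

*Proof of Theorem 8.* For the first bound, take $B=1$, $r=n$ and $\rho^2=1/(200s)$. Since $I_j\le s$, Lemma 9 applies.

For the second bound we may assume $s\ge n$, because raising $s$ to $n$ changes $\lambda$ by a factor of at most 2. Take $\rho=1/2$, $r=\lfloor c\lambda/\ln\lambda\rfloor$ and $B=\lfloor n/r\rfloor$, for a small constant $c$. If $r=0$, the bound is trivial.

Otherwise, Lemma 10 gives $I_j+s/n\le C_1r\,(I_{j-1}+s/n)$, and so $I_j\le(C_1r)^rs/n$ for all $j\le r$. For small $c$ we have $100r(C_1r)^r\le n^2/s$. Hence $I_j\le n/(100r)\le B/50$, and Lemma 9 gives $1+\beta\ge c_\epsilon\sqrt r/2$. ∎

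The quadratic order in Theorem 8 is attained. The proof is in Appendix B.

**Proposition 11.** *For $f\le n/5$, a deterministic one-pass aggregator storing $O(n^2)$ numbers has bias at most $5\sqrt\epsilon\,\sigma$ whenever $\|\Sigma_S\|\le\sigma^2$.*

## 7 Related Works

**Robust Aggregators.** Nearly linear time is known when the whole matrix can be read repeatedly [7, 8]. Filtering without a variance bound is also known in that setting [19]. The streaming algorithms of [9] receive rows and use memory that grows with $d$.

The column-by-column model is due to [4], whose analysis also uses a recursive decomposition of time. Ours is the classical Rademacher–Menshov decomposition. Price and Xun [10] find a top eigenvector in an adversarially ordered stream with nearly linear space, assuming a large spectral gap. We cannot assume a gap, because the adversary shapes the spectrum.

**Techniques.** Peeling off low-variance components while trimming by norm goes back to Lai, Rao and Vempala [6]. Recursion (4) is a multiscale least-mean-squares filter, and (6) is an energy identity of the kind used in its $H^\infty$ analysis [11]. Selecting the lowest surviving scale follows Lepski's method [18].

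Geometric growth of information appears in query lower bounds for PCA [12]. Corruptions that imitate a Gaussian along a hidden direction appear in [20]. Appendix B combines Parrott's completion theorem [16] with the local-ratio method [17].

## 8 Conclusions

Chunking is compatible with strong robust aggregation if the aggregator carries polylogarithmically many numbers per client between chunks. Polynomially less state forces polynomial bias, and constant bias needs quadratic state. Two questions remain: the exact power of $\log n$ in the middle regime, and whether nearly linear state suffices when clients can react to the outputs on earlier chunks.

## Appendix A. Proof of Proposition 1

Let $e_0,\dots,e_n$ be orthonormal, and put $\zeta=(k\ln n)^{-1/2}$ and $\alpha=\epsilon/2$. Draw independent $b_i\sim\mathrm{Ber}(\alpha)$, and give client $i$ the row $e_i+\zeta b_ie_0$. The clients with $b_i=0$ are honest. Then $\|\Sigma_S\|=1/|S|$ and $\langle\mu_S,e_0\rangle=0$.

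Up to scaling, the projected rows are $g_i+\zeta b_ig_0$, where the $g_i\sim N(0,\mathrm{Id}_k)$ are independent. Given $g_0$ and these rows, the log-likelihood ratio for $b_i$ has absolute value at most $\zeta|\langle g_0,g_i\rangle|+\zeta^2\|g_0\|^2/2$.

With probability at least $1/2$, we have $\|g_0\|^2\le4k$ and $|\langle g_0,g_i\rangle|\le2\|g_0\|\sqrt{\ln n}$ for all $i\ge1$. All the log-likelihood ratios are then at most 6 in absolute value. So every client has posterior probability at least $\alpha e^{-6}$ of being Byzantine.

The expected weight on Byzantine rows is therefore at least $\alpha e^{-6}/2$. Draws with more than $\epsilon n$ Byzantine clients contribute $o(1)$ to it. Hence, for some legal $b$, the $e_0$ coordinate of the output has expectation $\Omega_\epsilon(\zeta)$, while $\|\Sigma_S\|\le2/n$. ∎

## Appendix B. Proof of Proposition 11

Let $\Lambda=n\sigma^2$. Keep a set $A=[n]$, a *suspicion* for each client, initially zero, and a matrix $K=\sum_sy_sy_s^\top$. The vectors $y_s$ constructed below satisfy

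$$y_s\perp\mathbf 1,\qquad\Pi_Ay_s=\Pi_Ax_s,\qquad K\preceq3\Lambda\Pi .$$

Each new column $x$ is handled in two steps.

**Filtering.** While $\Pi_A(K+xx^\top)\Pi_A$ has a unit eigenvector $z$ with eigenvalue $\nu\ge3\Lambda$, do the following. Raise the suspicion of each $i\in A$ at rate $z_i^2$ until some suspicion reaches 1, and remove that client.

We claim that the total honest suspicion never exceeds the total Byzantine suspicion, which is at most $f$. While this holds, $U=A\cap S$ has size at least $n-2f\ge3f$.

The matrix above equals $\Pi_AXX^\top\Pi_A$ for the current prefix $X$. So $\nu\Pi_Uz=\Pi_UXX^\top z$, and hence $\|\Pi_Uz\|^2\le\Lambda/\nu\le1/3$. Let $h=\sum_{i\in U}z_i^2$. Since $z$ sums to zero,

$$h=\|\Pi_Uz\|^2+\frac{\big(\sum_{i\in A\setminus U}z_i\big)^2}{|U|}\le\frac13+\frac{1-h}3 .$$

Thus $h\le1/2$, which preserves the claim.

**Completion.** Put $N=3\Lambda\Pi-K\succeq0$. After filtering, $z^\top Nz>\langle x,z\rangle^2$ for every nonzero $z$ in the range of $\Pi_A$. So that range contains a unique $z$ with $\Pi_ANz=\Pi_Ax$. This $z$ has $z^\top Nz=\langle x,z\rangle$, and therefore $z^\top Nz<1$.

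Set $y=Nz$. Then $y\perp\mathbf 1$ and $\Pi_Ay=\Pi_Ax$, and Cauchy–Schwarz gives $yy^\top\preceq N$. Add $yy^\top$ to $K$, and output the common value of $x_i-y_i$ on $A$.

**Bias.** At the end, $\mu_U-m$ has coordinates $\langle y_t,u_U-u_{[n]}\rangle$. Hence $\|\mu_U-m\|^2\le3\Lambda(1/|U|-1/n)$. By (1), $\|\mu_U-\mu_S\|^2\le\Lambda(1/|U|-1/n)$. Since $1/|U|-1/n\le10\epsilon/(3n)$, the bias is at most $(\sqrt3+1)\sqrt{10\epsilon/3}\,\sigma\le5\sqrt\epsilon\,\sigma$. ∎
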